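\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Blin}{B_{\mathrm{lin}}}
\newcommand{\Bts}{B_{\mathrm{ts}}}
\title{On Linear Codes above Capacity under the BSC Edge Error Model: Time Sharing and the Trade-off between the Two Noise Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how small the message bit error probability of a binary linear encoder, block or convolutional, can be when its rate $R$ exceeds the capacity $C$. For uniform messages and memoryless additive noise of full support on $\mathbb{F}_2^n$, we prove that the equivocation is at most a constant times the expected number of message bit errors. The constant depends only on the smallest noise probability. Now take an acyclic network whose edges are binary symmetric channels (BSCs) with cross-over probability $p_e$, and a full rank linear network code of dimension $n$. The least bit error probability of linear encoders at a sink then has exact order $1-C/R$, with constants depending only on $n$ and $p_e$. On a single BSC$(p)$ with $C<R\leq 1$, time sharing between uncoded and reliable transmission is within a factor $12$ of the best linear encoder. It is within a factor $1+o(1)$ as $p\to0$, uniformly in $R$, although it is not exactly optimal for any $R<1$. Finally, for cross-over probabilities in a fixed compact subinterval of $(0,1/2)$, we determine up to constant factors the least bit error probability above the capacity threshold among linear encoders that are reliable at a given point below it.
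\end{abstract}

\section{Introduction}
\label{sec1}
A linear network code \cite{KoM} mixes the errors on the edges along with the data. Convolutional network-error correcting codes (CNECCs) \cite{PrR} deal with these errors by linear encoding at the source and decoding at the sinks. Prasad and Rajan \cite{PrR10} studied CNECCs when the edges are independent BSCs with cross-over probability $p_e$. Their simulations show two regimes. A large free distance helps when $p_e$ is small. When $p_e$ is large the ranking is reversed, and codes with a large slope \cite{JPZ} do better. They asked for constructions of such codes.

Two questions lie behind that request. How well can any linear encoder do in the high noise regime? And must a code that is good in one regime be bad in the other? We study both questions in the range where the rate $R$ exceeds the capacity $C$.

For unrestricted encoders, the least bit error probability above capacity is $h_2^{-1}(1-C/R)$, where $h_2$ is the binary entropy in bits \cite{Sha}. The converse is Fano's inequality, and the matching scheme uses a nonlinear lossy compressor. The obvious linear scheme is \emph{time sharing}: some bits are sent uncoded, and the others with a capacity-achieving code. On the BSC$(p)$, for $C<R\leq1$, it gives
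\begin{equation}
\label{eqts}
\Bts(R,p)=\frac{p}{h_2(p)}\left(1-\frac{C}{R}\right).
\end{equation}

Massey \cite{Mas} asked whether time sharing is the best linear method for lossy compression of a Bernoulli source. Ancheta \cite{Anc} settled the unbiased case, and Wu \cite{Wu} recently proved that the answer is yes for every bias. In channel coding terms, Wu's theorem says that time sharing minimizes the error probability of the \emph{code} bits on the BSC. It does not give a bound for the \emph{message} bits, because one wrong message bit may account for arbitrarily many wrong code bits.

For message bits on the erasure channel, a rank argument gives the lower bound $(1-C/R)/2$ \cite[Prop.~3]{RoP}. By degradation this also gives a bound for the BSC$(p)$, but one that is void for $R\leq 1-2p$, and hence void near capacity. The behavior of one code at two noise levels was studied by Roozbehani and Polyanskiy \cite{RoP} for systematic linear codes on erasure channels. Kochman, Ordentlich and Polyanskiy \cite{KOP} obtained two-point converses for general codes on the BSC from broadcast bounds.

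Our results, and the sections in which they appear, are listed below. Throughout, messages are uniform and encoders are linear over $\mathbb{F}_2$.
\begin{itemize}
\item After fixing the model (Section \ref{sec2}), we bound the total sensitivity of the posterior to the individual network-errors in terms of the message bit error probabilities. (Section \ref{sec3})

\item For additive noise of full support, we prove that the equivocation is at most a constant times the expected number of message bit errors. At any sink of an acyclic network with BSC edges and a full rank network code, the least bit error probability of linear encoders therefore has order $1-C/R$. The constants depend only on $p_e$ and the dimension of the network code. No choice of memory, free distance or slope improves this order. (Section \ref{sec4})

\item On the BSC$(p)$ with $C<R\leq1$, the least bit error probability of linear encoders lies between $\Bts/12$ and $\Bts$. It equals $(1-o(1))\Bts$ as $p\to0$, uniformly in $R$. In contrast with the case of code bits, it is strictly below $\Bts$ for every $p$ and every $R\in(C,1)$. (Section \ref{sec5})

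\item Let $p_1<p_0<p_2$ lie in a fixed compact subinterval of $(0,1/2)$, and put $\Delta=p_2-p_0$ and $\delta=p_2-p_1$. Among linear encoders of rate $1-h_2(p_0)$ that are reliable on the BSC$(p_1)$, the least bit error probability on the BSC$(p_2)$ has order
\[
\Delta\max\left\{1,\frac{1}{\delta\ln(e\delta/\Delta)}\right\}.
\]
(Section \ref{sec6}.) Section \ref{sec7} lists what remains open.
\end{itemize}

The converse compares two estimates. A logarithmic Sobolev inequality shows that a decoder which is rarely wrong, but confident when wrong, must be very sensitive to the noise. Linearity limits this sensitivity. The individual tools are known. Isoperimetric and log-Sobolev inequalities were applied to other questions on linear codes in \cite{TiZ,PoS}, and comparing the message with a sample from its posterior is standard in spin glass theory \cite{Nis}. Our constructions use superposition coding \cite{Cov}.

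\section{Linear encoders for network-error correction}
\label{sec2}
Entropies are in nats, while rates and capacities are in bits. We write $h=(\ln 2)h_2$ and $x^+=\max\{x,0\}$.

\subsection{Network model}
We use the model of \cite{PrR10}. An acyclic instantaneous network with edge set $\cal E$ carries a binary linear network code of dimension $n$, described by the matrices $A$, $F$ and $B^T$ of \cite{KoM}. On input $\boldsymbol{x}\in\mathbb{F}_2^n$, sink $T$ receives
\[
\boldsymbol{x}M_T+\boldsymbol{w}FB^T,\qquad M_T=AFB^T.
\]
The $n\times n$ matrix $M_T$ has full rank. The entries of $\boldsymbol{w}\in\mathbb{F}_2^{|{\cal E}|}$ are Bernoulli$(p_e)$ with $0<p_e<1/2$, independent across edges and network uses.

Let $\mu_T$ be the law of $\boldsymbol{w}FB^T$. The capacity seen by the sink is $C_T=n-H(\mu_T)/\ln2$. Since $M_T$ has rank $n$, some $n$ rows of $FB^T$ form a basis of $\mathbb{F}_2^n$. Conditioning on the errors of all other edges gives
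\begin{equation}
\label{eqmin}
\mu_T(y)\geq p_e^{\,n}\qquad\text{for all }y\in\mathbb{F}_2^n.
\end{equation}

\begin{example}
In the usual nine-edge butterfly network, the error vector at the first sink is $w_1(1,1)+w_2(1,0)+(w_3+\dots+w_7)(0,1)$. Its entropy reaches one bit at $p_e\approx0.035$. A rate $1/2$ CNECC carries one bit per network use, so it operates above capacity for all larger $p_e$.
\end{example}

\subsection{Linear encoders}
We work in the following slightly more general setting. The message $U$ is uniform on $\mathbb{F}_2^k$. A \emph{linear encoder} is any linear map $u\mapsto uG$ from $\mathbb{F}_2^k$ to $(\mathbb{F}_2^n)^N$, not necessarily injective. Its rate is $k/N$. With $X=UG$, the receiver sees
\[
Y_j=X_j+E_j,\qquad j=1,\dots,N.
\]
The $E_j\in\mathbb{F}_2^n$ are independent of each other and of $U$, and have laws $\mu_j$. Their joint law is $\mu$. We assume that $\mu_j(y)\geq\mu_*>0$ for all $j$ and $y$, and set
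\[
L=\ln\frac{1-\mu_*}{\mu_*}.
\]
Any two values of $\mu_j$ are then within a factor $e^L$ of each other. For the BSC$(p)$ we take $\mu_*=p$. A terminated CNECC followed by $M_T$ is a linear encoder in this sense.

Let $P_i\in(0,1/2]$ be the least error probability in estimating $U_i$ from $Y$. Put
\[
D=\sum_{i=1}^kP_i,\qquad P_b=D/k.
\]
For a channel of capacity $C$ and an encoder of rate at least $R$,
\begin{equation}
\label{eqcap}
H(U|Y)\geq (k-NC)\ln 2\geq k\left(1-\frac CR\right)\ln2.
\end{equation}

\begin{definition}
For a given channel, $\Blin(R)$ is the infimum of $\limsup P_b$ over all sequences of linear encoders with $\liminf k/N\geq R$.
\end{definition}

\section{Sensitivity of the posterior to network-errors}
\label{sec3}
Write $U_{<i}=(U_1,\dots,U_{i-1})$. Define
\[
S_i=-\ln P(U_i\,|\,Y,U_{<i}),
\]
where the conditional probability is evaluated at the actual values. By the chain rule, $H(U|Y)=\sum_i\E S_i$. By linearity,
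\begin{equation}
\label{eqS}
S_i=\ln\frac{Z_{i-1}(E)}{Z_i(E)},\quad Z_i(e)=\!\!\sum_{u:\,u_1=\dots=u_i=0}\!\!\mu(e+uG).
\end{equation}
Thus $S_i$ is a function of the noise alone.

Let $\tilde E_j$ be an independent copy of $E_j$, and let $\tilde Y_j=X_j+\tilde E_j$. For a function $f$ of the noise, $\nabla_jf$ denotes $f(E)$ minus the value obtained when $E_j$ is replaced by $\tilde E_j$. Put
\[
J=\sum_{j=1}^NI(X_j;\tilde Y_j\,|\,Y).
\]
We first show that $J$ controls the sensitivities of all the $S_i$ together.

\begin{lemma}
\label{lemsens}
For every linear encoder, $|\nabla_jS_i|\leq2L$ and
\begin{equation}
\label{eqdir}
\sum_{i,j}\E(\nabla_jS_i)^2\leq4(2+L)J.
\end{equation}
Moreover, for every $a>0$,
\begin{equation}
\label{eqjump}
\sum_{i,j}\Pr\left(|\nabla_jS_i|\geq L+a\right)\leq\frac{2J}{e^a-1-a}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $j$. Put $S_i^*=-\ln P(U_i|Y,\tilde Y_j,U_{<i})$ and $w_i=P(\tilde Y_j|Y,U_1,\dots,U_i)$. Bayes' rule gives
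\[
\xi_i:=S_i-S_i^*=\ln\frac{w_i}{w_{i-1}}.
\]
Each $w_i$ is an average of values of $\mu_j$, so $|\xi_i|\leq L$. Also
\[
\E e^{-\xi_i}=\E\frac{P(U_i|Y,U_{<i})}{P(U_i|Y,\tilde Y_j,U_{<i})}=1.
\]
Let $\psi(x)=e^{-x}-1+x\geq0$. Then $\E\psi(\xi_i)=\E\xi_i$, and the sum over $i$ telescopes:
\begin{equation}
\label{eqtel}
\sum_i\E\psi(\xi_i)=\E\ln\frac{w_k}{w_0}=I(X_j;\tilde Y_j|Y).
\end{equation}

Interchanging $Y_j$ and $\tilde Y_j$ preserves the joint law and leaves $S_i^*$ unchanged. Hence $\nabla_jS_i=\xi_i-\tilde\xi_i$, where $\tilde\xi_i$ has the same law as $\xi_i$. In particular $|\nabla_jS_i|\leq2L$.

We have $\psi(x)\geq x^2/(2+|x|)$ for all $x$. For $x\leq0$ this follows from $\psi(x)\geq x^2/2$, and for $x>0$ it is equivalent to $\tanh(x/2)\leq x/2$. Therefore
\[
\E(\nabla_jS_i)^2\leq4\E\xi_i^2\leq4(2+L)\E\psi(\xi_i),
\]
and (\ref{eqtel}) gives (\ref{eqdir}).

If $|\xi_i-\tilde\xi_i|\geq L+a$, then one of $\xi_i,\tilde\xi_i$ is at most $-a$. Since $\psi(x)\geq e^a-1-a$ for $x\leq-a$, Markov's inequality and (\ref{eqtel}) give (\ref{eqjump}).
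\end{IEEEproof}

To bound $J$, draw $U'$ from the posterior given $Y$, conditionally independently of $U$. Put $W=U+U'$ and $V=WG$. For $v\in\mathbb{F}_2^n$, define the Bhattacharyya distance and the divergence
\begin{align*}
d_j(v)&=-\ln\sum_y\sqrt{\mu_j(y)\mu_j(y+v)},\\
\kappa_j(v)&=\sum_y\mu_j(y)\ln\frac{\mu_j(y)}{\mu_j(y+v)}.
\end{align*}
Set $\rho=4$ if $n=1$, and $\rho=4+L$ otherwise.

\begin{lemma}
\label{lemrep}
Suppose that a linear encoder has $P_i\leq\epsilon_i\leq1/2$ for every $i$. Then
\begin{equation}
\label{eqrep}
\frac J\rho\leq\sum_j\E d_j(V_j)\leq3\sum_i\epsilon_i\ln\frac1{\epsilon_i}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $Z_0(e)\geq\max\{\mu(e),\mu(e+wG)\}$,
\begin{align*}
\Pr(W=w)&=\sum_e\frac{\mu(e)\mu(e+wG)}{Z_0(e)}\\
&\leq\sum_e\sqrt{\mu(e)\mu(e+wG)}=\prod_je^{-d_j((wG)_j)}.
\end{align*}
Hence $\sum_j\E d_j(V_j)\leq H(W)\leq\sum_iH(W_i)$.

If $m$ is the smaller posterior probability of $U_i$ given $Y$, then $\Pr(W_i=1)=\E[2m(1-m)]\leq2\epsilon_i$. The function $x\ln(e/x)$ is increasing on $(0,1]$ and dominates $h(x)$. So
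\[
H(W_i)\leq2\epsilon_i\ln\frac{e}{2\epsilon_i}\leq\frac{2}{\ln2}\,\epsilon_i\ln\frac1{\epsilon_i},
\]
which proves the second inequality.

Given $Y$, the law of $\tilde Y_j$ is the average of the translates $\mu_j(\cdot+(U'G)_j)$. Divergence is convex in its second argument, so $I(X_j;\tilde Y_j|Y)\leq\E\kappa_j(V_j)$. It remains to check that $\kappa_j\leq\rho d_j$. The substitution $y\mapsto y+v$ and inequality (\ref{eqlog}) of the Appendix give
\begin{align*}
\kappa_j(v)&=\frac12\sum_y\bigl(\mu_j(y)-\mu_j(y+v)\bigr)\ln\frac{\mu_j(y)}{\mu_j(y+v)}\\
&\leq(4+L)\bigl(1-e^{-d_j(v)}\bigr)\leq(4+L)d_j(v).
\end{align*}
For $n=1$, put $\theta=\mu_j(0)-\mu_j(1)$. Then
\[
\kappa_j(1)=\sum_{m\geq1}\frac{2\theta^{2m}}{2m-1}\leq4\sum_{m\geq1}\frac{\theta^{2m}}{2m}=4d_j(1).
\]
\end{IEEEproof}

\section{Bound on the bit error probability of a linear encoder}
\label{sec4}
The right side of (\ref{eqrep}) still contains the logarithm of Fano's inequality. The next lemma cancels it, bit by bit, against the same logarithm in the entropy of a function with small support. The functional $\Ent$ and its properties are recalled in the Appendix.

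\begin{lemma}
\label{lemmain}
Fix the noise law. Let $t\geq\ln2$, $\beta>0$ and $\Gamma\geq0$. Let $\varphi\geq0$ be a function that vanishes on $[0,\ln2]$ and satisfies $\varphi(x)\geq\beta(x-t)^+$. Suppose that
\begin{equation}
\label{eqhyp}
\sum_i\Ent\bigl(\varphi(S_i)^2\bigr)\leq\Gamma J
\end{equation}
for every linear encoder. Then every linear encoder satisfies
\[
H(U|Y)\leq\left(1+t+\frac{\sqrt{3\rho\Gamma}}{\beta}\right)D.
\]
\end{lemma}
\begin{IEEEproof}
Order the message bits so that $P_1\leq\dots\leq P_k$, and put $\ell_i=\ln(1/P_i)$. Let $m_i$ be the smaller posterior probability of $U_i$ given $(Y,U_{<i})$. Side information cannot increase the least error probability, so
\begin{equation}
\label{eqsupp}
\Pr(\varphi(S_i)\neq0)\leq\Pr(S_i>\ln2)\leq\E m_i\leq P_i.
\end{equation}
By (\ref{eqfk}), it follows that $\Ent(\varphi(S_i)^2)\geq\ell_i\,\E\varphi(S_i)^2$.

Fix $0\leq s<k$, and consider the encoder obtained by deleting the first $s$ rows of $G$. By (\ref{eqS}), its self-informations are the same functions $S_{s+1},\dots,S_k$ of the noise. Decoding it amounts to decoding $G$ with $U_1,\dots,U_s$ known, so its bit error probabilities are at most $P_{s+1},\dots,P_k$. Applying (\ref{eqhyp}) and Lemma \ref{lemrep} to this encoder gives
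\begin{equation}
\label{eqtail}
\sum_{i>s}\ell_i\,\E\varphi(S_i)^2\leq3\rho\Gamma\sum_{i>s}\ell_iP_i.
\end{equation}
Put $c_0=1/\ell_1$, and $c_s=1/\ell_{s+1}-1/\ell_s$ for $s\geq1$. These numbers are nonnegative by the choice of order, and $\sum_{s<i}c_s=1/\ell_i$. Multiplying (\ref{eqtail}) by $c_s$ and summing over $s$, we obtain
\[
\sum_i\E\varphi(S_i)^2\leq3\rho\Gamma D.
\]
Using (\ref{eqsupp}) and the Cauchy--Schwarz inequality twice,
\begin{equation}
\label{eqover}
\sum_i\E(S_i-t)^+\leq\frac1\beta\sum_i\sqrt{P_i\,\E\varphi(S_i)^2}\leq\frac{\sqrt{3\rho\Gamma}}\beta D.
\end{equation}

Finally, $\E S_i=\E h(m_i)$, and
\[
h(m)\leq m+m\ln\frac1m\leq(1+t)m+m\left(\ln\frac1m-t\right)^+.
\]
Given $(Y,U_{<i})$, the bit $U_i$ takes its less likely value with probability $m_i$, and then $S_i=\ln(1/m_i)$. Hence $\E S_i\leq(1+t)P_i+\E(S_i-t)^+$. Summing over $i$ and using (\ref{eqover}) completes the proof.
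\end{IEEEproof}

\begin{theorem}
\label{thmmain}
In the setting of Section \ref{sec2}, every linear encoder satisfies
\[
H(U|Y)\leq3\sqrt\rho\,(2+L)\sum_{i=1}^kP_i.
\]
The constant equals $6(2+L)$ when $n=1$, and is at most $3(4+L)^{3/2}$ for every $n$.
\end{theorem}
\begin{IEEEproof}
Take $\varphi(x)=(x-\ln2)^+$, which is $1$-Lipschitz. By (\ref{eqsub}), (\ref{eqlsi}) and (\ref{eqdir}),
\[
\sum_i\Ent(\varphi(S_i)^2)\leq\frac{2+L}2\sum_{i,j}\E(\nabla_jS_i)^2\leq2(2+L)^2J.
\]
Lemma \ref{lemmain} with $t=\ln2$ and $\beta=1$ gives the constant $1+\ln2+\sqrt{6\rho}\,(2+L)$. This is at most $3\sqrt\rho\,(2+L)$, because $\sqrt\rho\,(2+L)\geq4$.
\end{IEEEproof}

The laws $\mu_j$ need not be equal, so the theorem also covers soft decisions. A binary-input symmetric channel whose log-likelihood ratios are bounded by $L$ is a BSC with a random cross-over probability known to the receiver. Conditioning on these probabilities and averaging gives $H(U|Y)\leq6(2+L)D$ for such a channel.

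\begin{corollary}
\label{cornet}
Let $T$ be a sink in the network model of Section \ref{sec2}, and let $R>C_T$. Every linear encoder of rate at least $R$ has, at $T$,
\begin{equation}
\label{eqnet}
P_b\geq\frac{\ln2}{3\left(4+n\ln(1/p_e)\right)^{3/2}}\left(1-\frac{C_T}R\right).
\end{equation}
Conversely, $\Blin(R)\leq\frac12(1-C_T/R)$ at $T$.
\end{corollary}
\begin{IEEEproof}
By (\ref{eqmin}) we may take $L\leq n\ln(1/p_e)$, so (\ref{eqnet}) follows from Theorem \ref{thmmain} and (\ref{eqcap}). For the upper bound, send $NC_T-o(N)$ message bits with a capacity-achieving linear code and ignore the rest.
\end{I EEEproof}

The constant in (\ref{eqnet}) involves neither the number of edges nor any parameter of the encoder. With $x=1-C_T/R$, unrestricted encoders attain $h_2^{-1}(x)\sim x/\log_2(1/x)$ as $x\to0$. For fixed $n$ and $p_e$, the cost of linearity is therefore a factor of exact order $\log(1/x)$.

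The bound also applies to an unterminated CNECC with a polynomial generator matrix, $b$ inputs and memory $m$. Reveal to the sink all inputs outside a window of $N'$ network uses. What remains is a linear encoder of rate $bN'/(N'+m)$. Letting $N'\to\infty$ gives (\ref{eqnet}), with $R=b$, for the long-run average bit error probability.

\section{Time sharing on the BSC}
\label{sec5}
From now on the channel is the BSC$(p)$ with $0<p<1/2$. Thus $L=\ln((1-p)/p)$ and $C=C(p)=1-h_2(p)$. Uncoded transmission has $H(U|Y)/D=h(p)/p$, and
\begin{equation}
\label{eqhp}
\frac{h(p)}p=L+\frac1p\ln\frac1{1-p}\in[L+1,L+2].
\end{equation}

\subsection{The sharp constant for small $p$}
We show that, for small $p$, no linear encoder has an asymptotically larger ratio. The proof of Theorem \ref{thmmain} pays the factor $2+L$ of the log-Sobolev inequality for every change of the noise. That factor is needed only when the test function changes by a large ratio. We choose $\varphi$ steep just beyond $L$, so that in the steep region such changes are rare by (\ref{eqjump}).

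\begin{proposition}
\label{propsharp}
As $p\to0$, uniformly over all linear encoders,
\[
H(U|Y)\leq\left(L+O(\sqrt{L\ln L})\right)D.
\]
\end{proposition}
\begin{IEEEproof}
Let $L$ be large. All implied constants below are absolute. Put
\[
a=2\ln L,\qquad t=L+a+2,\qquad\beta=\sqrt{L/\ln L},
\]
and $\varphi(x)=(x-\ln2)^++\beta(x-t)^+$.

Fix $i$, $j$ and all noise bits other than $E_j$. Let $x\leq x'$ be the two values of $S_i$ as $E_j$ varies. By Lemma \ref{lemsens}, $x'-x\leq2L$. By (\ref{eqlsi}), (\ref{eqsym}) and (\ref{eqlog}), we have $\Ent_j(\varphi(S_i)^2)\leq p(1-p)Q$, where
\[
Q=\min\left\{2+L,\;4+2\ln\frac{\varphi(x')}{\varphi(x)}\right\}\bigl(\varphi(x')-\varphi(x)\bigr)^2.
\]
The second entry of the minimum is read as $\infty$ when $\varphi(x)=0$. There are three cases.
\begin{itemize}
\item If $x'\leq t$, then $Q\leq(2+L)(x'-x)^2$.
\item If $x'>t$ and $x\geq2$, then $\varphi(x)\geq1$, so $\varphi(x')/\varphi(x)\leq1+2L(1+\beta)$. Hence
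\[
Q\leq O(\ln L)(1+\beta)^2(x'-x)^2=O(L)(x'-x)^2.
\]
\item If $x'>t$ and $x<2$, then $x'-x>L+a$, and
\[
Q\leq(2+L)(1+\beta)^2(2L)^2=O(L^4).
\]
\end{itemize}
The bits $E_j$ and $\tilde E_j$ differ with probability $2p(1-p)$. So (\ref{eqsub}) gives
\begin{align*}
\sum_i\Ent(\varphi(S_i)^2)&\leq O(L)\sum_{i,j}\E(\nabla_jS_i)^2\\
&\quad+O(L^4)\sum_{i,j}\Pr(|\nabla_jS_i|\geq L+a).
\end{align*}
Since $e^a=L^2$, both terms are $O(L^2)J$ by Lemma \ref{lemsens}. Lemma \ref{lemmain}, with $\rho=4$ and $\Gamma=O(L^2)$, gives the constant $1+t+O(L/\beta)=L+O(\sqrt{L\ln L})$.
\end{IEEEproof}

\subsection{Superposition and the least bit error probability}
The next lemma converts the equivocation of a short encoder into rate above capacity.

\begin{lemma}
\label{lemsup}
Let $G_0$ be a linear encoder with $k_0$ message bits, length $N_0$ and equivocation $H_0$ on the BSC$(p)$. As $m\to\infty$, there are linear codes of length $mN_0$ with
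\[
m\left(N_0C-k_0+\frac{H_0}{\ln2}\right)-o(m)
\]
message bits and the following property. Add a codeword to any sequence of $m$ codewords of $G_0$, and send the sum over the BSC$(p')$ with $p'\leq p$. Then the message of the long code can be recovered with error probability tending to zero, uniformly in the sequence.
\end{lemma}
\begin{IEEEproof}
Reduce each received block modulo the row space of $G_0$. This removes the codewords of $G_0$ and leaves a memoryless additive noise channel on the quotient space. Let $U_0$ be a uniform message for $G_0$. The word $U_0G_0+E$ is uniform on its coset given that coset, so the capacity of the quotient channel, in nats, is
\[
N_0\ln2-H(U_0G_0+E).
\]
Here $H(U_0G_0+E)=N_0h(p)+k_0\ln2-H_0$. Take a capacity-achieving linear code for the quotient channel and lift it linearly. If $p'<p$, the receiver first adds noise.
\end{IEEEproof}

Once the long codeword has been subtracted, each block of $G_0$ is decoded as if it had been sent alone. Together the two layers carry $N_0C+H_0/\ln2-o(1)$ bits per block. We write $H_r(p)$ and $\pi_r(p)$ for the equivocation and the least error probability of the repetition code of length $r$.

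\begin{theorem}
\label{thmts}
On the BSC$(p)$ with $0<p<1/2$, for every $R\in(C,1]$,
\[
\tfrac1{12}\Bts(R,p)\leq\Blin(R)\leq\Bts(R,p).
\]
The upper bound is strict whenever $R<1$. As $p\to0$, uniformly in $R\in(C,1]$,
\[
\frac{\Blin(R)}{\Bts(R,p)}=1-O\left(\sqrt{\frac{\ln\ln(1/p)}{\ln(1/p)}}\right).
\]
\end{theorem}
\begin{IEEEproof}
If $H(U|Y)\leq KD$ for all linear encoders, then (\ref{eqcap}) and (\ref{eqts}) give
\[
\Blin(R)\geq\frac{h(p)}{pK}\Bts(R,p).
\]
By Theorem \ref{thmmain} and (\ref{eqhp}), we may take $K=6(2+L)\leq12h(p)/p$. By Proposition \ref{propsharp}, we may also take $K=L+O(\sqrt{L\ln L})$. This proves both lower bounds.

For the upper bounds, use $\nu_1N$ positions for uncoded bits and $3\nu_3N$ positions for repetition codes of length $3$. Superpose the code of Lemma \ref{lemsup} on the latter, and use a capacity-achieving linear code on the remaining positions. In the limit, the rate $R$ satisfies
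\begin{equation}
\label{eqrate}
(R-C)\ln2=\nu_1h(p)+\nu_3H_3(p),
\end{equation}
and the bit error probability is at most $(\nu_1p+\nu_3\pi_3(p))/R$. The choice $\nu_3=0$ gives $\Bts$.

In the repetition code of length $3$, the smaller posterior probability is either $p$ or $p^3/(p^3+(1-p)^3)<p$, and both occur. Since $h(x)/x$ is strictly decreasing, $\pi_3(p)/H_3(p)<p/h(p)$. If $R<1$, then (\ref{eqrate}) has a solution with $\nu_3>0$, $\nu_1\geq0$ and $\nu_1+3\nu_3\leq1$. Its bit error probability is strictly below $\Bts$.
\end{IEEEproof}

\section{Coding for two values of the cross-over probability}
\label{sec6}
We now turn to the exchange between the two regimes. Fix an interval $[p_-,p_+]\subset(0,1/2)$. In this section, $c,c_1,c_2,\dots$ are positive constants depending only on this interval. We write $f\asymp g$ if $f/g$ lies between two such constants.

\begin{definition}
Let $p_1<p_0<p_2$. Consider sequences of linear encoders with $\liminf k/N\geq C(p_0)$ whose bit error probability on the BSC$(p_1)$ tends to zero. Then $\Blin(p_1,p_0,p_2)$ is the infimum, over such sequences, of $\limsup P_b$ on the BSC$(p_2)$.
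\end{definition}

For a fixed encoder, write $H(p)$ and $P_b(p)$ for the equivocation and the bit error probability on the BSC$(p)$. We need two estimates of the derivative $H'(p)$. Both start from the generalized EXIT formula of \cite{MMRU}, which we rederive.

\begin{lemma}
\label{lemder}
For $p\in[p_-,p_+]$, every linear encoder satisfies
\begin{equation}
\label{equp}
H'(p)\leq c_1k\,P_b(p)\ln\frac e{P_b(p)}.
\end{equation}
For every $r\geq1$, the repetition code satisfies
\begin{equation}
\label{eqdown}
H_r'(p)\geq c_2\,rH_r(p).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $Y_{\sim j}$ denote the outputs other than $Y_j$. Let $x_j$ be the smaller posterior probability of $X_j$ given $Y_{\sim j}$, and put $\theta=1-2p$. Then
\[
H(U|Y)=H(U|Y_{\sim j})-\E h(p+\theta x_j)+h(p).
\]
Differentiate in the cross-over probability of position $j$ alone, and sum over $j$. Since $h'(p)=L$, this gives
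\[
H'(p)=\sum_j\E\bigl[2Lx_j+(1-2x_j)\bigl(L-h'(p+\theta x_j)\bigr)\bigr].
\]
For $0\leq x\leq1/2$ we have $0\leq L-h'(p+\theta x)\leq\theta x/(p(1-p))$. Therefore $H'(p)\asymp\sum_j\E x_j$.

The BSC$(p)$ replaces its input by a uniform bit with probability $2p$. Even a receiver told when this happens at position $j$ errs on $X_j$ with probability at least $2p\,\E x_j$. Since $(U'G)_j$ is an estimate of $X_j$, we get $\Pr(V_j=1)\geq2p\,\E x_j$. Also $d_j(1)$ is bounded below on $[p_-,p_+]$. Lemma \ref{lemrep} and the concavity of $x\ln(1/x)$ now give (\ref{equp}).

For the repetition code, $\E x_j\geq\pi_r(p)$ for each of the $r$ positions. Theorem \ref{thmmain} gives $\pi_r(p)\geq H_r(p)/(6(2+L))$, and (\ref{eqdown}) follows.
\end{IEEEproof}

\begin{theorem}
\label{thmtwo}
Let $p_-\leq p_1<p_0<p_2\leq p_+$, and put $\Delta=p_2-p_0$ and $\delta=p_2-p_1$. Then
\[
\Blin(p_1,p_0,p_2)\asymp\Delta\max\left\{1,\frac1{\delta\ln(e\delta/\Delta)}\right\}.
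\]
\end{theorem}
\begin{IEEEproof}
Put $R=C(p_0)$. Then $R\asymp1$ and $R-C(p_2)\asymp\Delta$.

\emph{Lower bound.} Take an admissible sequence of encoders, and write $B=P_b(p_2)$. By (\ref{eqcap}), $H(p_2)/k\geq c\Delta-o(1)$. Theorem \ref{thmmain} then gives $B\geq c_3\Delta-o(1)$.

By Fano's inequality, $H(p_1)/k\to0$. By degradation, $P_b(p)\leq B$ for $p\leq p_2$. Integrating (\ref{equp}) from $p_1$ to $p_2$ therefore gives
\[
c\Delta-o(1)\leq c_1\delta B\ln(e/B).
\]
The function $x\ln(e/x)$ is increasing on $(0,1]$, and its inverse at $y$ has order $y/\ln(e/y)$. Hence
\[
B\geq\frac{c_4\Delta}{\delta\ln(e\delta/\Delta)}-o(1).
\]

\emph{Upper bound.} If $\delta/\Delta$ is bounded by a constant, the claimed order is constant. Any linear codes of rate $R<C(p_1)$ that are reliable at $p_1$ then suffice. So assume that $\delta/\Delta$ exceeds a sufficiently large constant, and set
\[
r=\left\lfloor\min\left\{\frac1\delta,\frac{\ln(\delta/\Delta)}{2\ln(1/p_-)}\right\}\right\rfloor\geq1.
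\]
Then $r\delta\leq1$, and
\[
H_r(p_2)\geq\pi_r(p_2)\geq p_-^{\,r}\geq\sqrt{\Delta/\delta}.
\]
By (\ref{eqdown}), $H_r(p_1)\leq e^{-c_2r\delta}H_r(p_2)$. Therefore
\begin{equation}
\label{eqnu}
\nu:=\frac{(R-C(p_2))\ln2}{H_r(p_2)-H_r(p_1)}\leq\frac{c_5\Delta}{r\delta H_r(p_2)}.
\end{equation}
In particular $r\nu\leq c_5\sqrt{\Delta/\delta}\leq1$, so $m=\lfloor\nu N\rfloor$ disjoint groups of $r$ positions fit into a block of length $N$.

Repeat one bit in each group. Let these $m$ bits form a codeword of a systematic linear code that achieves the capacity $1-H_r(p_1)/\ln2$ of the $r$-fold repeated BSC$(p_1)$. On the groups, superpose the code of Lemma \ref{lemsup} designed for $p_2$. On the other $N-rm$ positions, use a capacity-achieving linear code for $p_2$. The total number of message bits is
\[
NC(p_2)+\frac{m\,(H_r(p_2)-H_r(p_1))}{\ln2}-o(N)=NR-o(N).
\]

At $p_1$, all three codes are decoded reliably, the superposed one first. At $p_2$, the last two codes are still decoded reliably, and each message bit of the systematic code is then estimated from its own group. By (\ref{eqnu}), the limiting bit error probability at $p_2$ is at most
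\[
\frac{\nu\,\pi_r(p_2)}R\leq\frac{\nu H_r(p_2)}R\leq\frac{c_5\Delta}{R\,r\delta}.
\]
By the choice of $r$, this has the stated order.
\end{IEEEproof}

Theorem \ref{thmtwo} shows that on the BSC an exchange between the regimes is forced. At distance $\Delta$ above the threshold, a linear encoder can have the best order $\Delta$ only by giving up reliability on an interval of width at least of order $1/\ln(1/\Delta)$ below the threshold. An interval of that width is also enough. An encoder that is reliable at distance $O(\Delta)$ below the threshold has a bit error probability bounded away from zero at distance $\Delta$ above it.

\section{Discussion}
\label{sec7}
We have found the order of the least message bit error probability of linear encoders above capacity, at any sink in the BSC edge error model. On a single BSC we have also found its leading term as $p\to0$, and the order of the trade-off between the two regimes. The following questions are not settled here.
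\begin{itemize}
\item The exact value of $\Blin(R)$ at a fixed $p$ remains unknown, and the factor $12$ has not been optimized.
\item Our upper bounds use long block encoders. We do not know whether time-invariant convolutional encoders with a fixed small branch length attain the order $1-C/R$.
\item We do not know whether the constant in (\ref{eqnet}) can be made independent of $n$.
\end{itemize}

\appendices
\section{Entropy inequalities and linear codes: basic results}
For a function $g\geq0$ on a finite probability space, let
\[
\Ent(g)=\E[g\ln g]-\E g\,\ln\E g.
\]
For a function of the noise, $\Ent_j$ and $\Var_j$ are taken over $E_j$ with the other coordinates fixed. Note that $\E\Var_j(f)=\frac12\E(\nabla_jf)^2$.

Entropy is subadditive on product spaces \cite[Ch.~4]{BLM}:
\begin{equation}
\label{eqsub}
\Ent(g)\leq\sum_j\E\,\Ent_j(g).
\end{equation}

Suppose that a law on a finite set has smallest atom $m$. Diaconis and Saloff-Coste \cite[Appendix]{DiS} proved that
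\[
\Ent(f^2)\leq\frac{\ln((1-m)/m)}{1-2m}\Var(f),
\]
where the constant is read as $2$ when $m=1/2$. With $\lambda=\ln((1-m)/m)$, the constant equals $\lambda\coth(\lambda/2)$. Since $y\coth y\leq1+y$ for $y>0$, in our setting
\begin{equation}
\label{eqlsi}
\Ent_j(f^2)\leq(2+L)\Var_j(f).
\end{equation}

Jensen's inequality, applied on the support of a nonzero $g$, gives
\begin{equation}
\label{eqfk}
\Ent(g)\geq\E g\cdot\ln\frac1{\Pr(g\neq0)}.
\end{equation}
If $g>0$ and $g'$ is an independent copy of $g$, then $\ln\E g\geq\E\ln g$ gives
\begin{equation}
\label{eqsym}
\Ent(g)\leq\tfrac12\,\E\left[(g-g')\ln\frac g{g'}\right].
\end{equation}
For distinct $u,v>0$ and $y=|\ln(u/v)|$, we have $(u-v)\ln(u/v)=y\coth(y/4)(\sqrt u-\sqrt v)^2$. Hence, for all $u,v>0$,
\begin{equation}
\label{eqlog}
(u-v)\ln\frac uv\leq\left(4+\left|\ln\frac uv\right|\right)(\sqrt u-\sqrt v)^2.
\end{equation}

Finally, $\mathbb{F}_2$-linear codes achieve capacity, with vanishing block error probability, on binary-input symmetric memoryless channels \cite[Sec.~6.2]{Gal} and on memoryless additive noise channels over a finite binary vector space \cite{Csi}.

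\end{document}
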